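# Stability of neural NARX models: weight inequalities that approach the exact robust margin at a uniform rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural NARX (NNARX) models are known to be Input-to-State Stable (ISS) and Incrementally ISS (δISS) when the product of the norms of their weights is small. We show that this condition is level zero of a sequence of explicit inequalities, each of which ensures both properties. For element-wise activations whose slope interval contains zero, such as tanh and ReLU, the sequence approaches the exact robust margin. This is the supremum of the scalings of the output weights for which the model is δISS with its biases treated as time-varying inputs. With $N$ lags and $p$ outputs, level $\ell\ge\max\{2,\ln^2p\}$ certifies every scaling below the fraction $1-\ell^{-1/(2N)}$ of this margin, whatever the weights, width and depth. For these inequalities the rate is sharp up to the constant in the exponent. For single-output models with one such hidden layer we also give, for each fixed integer $1\le\kappa\le N/2$, a polynomial-time test that loses at most a factor $N/\kappa$ of the margin. Quadratic Lyapunov functions can lose a factor $0.21N$.

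## 1. Introduction

NNARX models predict the next output of a plant by applying a feed-forward network to a window of past inputs and outputs. Their state is measured, which makes them convenient for control design. Many designs require the model to be ISS (Jiang and Wang, 2001) or δISS (Bayer et al., 2013), so one needs conditions on the weights that ensure these properties without rejecting too many stable models.

Bonassi et al. (2021) proved that a model with look-back horizon $N$, weights $U_0,\dots,U_M$ and activations with Lipschitz constants $L_{\sigma_i}$ is ISS and δISS if

$$\sqrt N\,\prod_{i=0}^M\|U_i\|\,\prod_{i=1}^ML_{\sigma_i}<1. \tag{1}$$

D'Amico et al. (2024) gave a less restrictive Linear Matrix Inequality (LMI) for one hidden layer. Related LMIs, which exploit slope bounds, are due to Revay et al. (2024), Gokhale et al. (2026) and Wang et al. (2026). All of them rely on quadratic Lyapunov functions. For one neuron they cannot improve on the circle criterion, whose conservatism was studied in a matrix formulation by Rump (2001), following a question of Megretski.

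Exact criteria can be borrowed from the theory of linear inclusions, which are stable if and only if all sufficiently long matrix products are contractions (Molchanov and Pyatnitskiy, 1989; Bauer et al., 1993). However, the required length depends on the matrices, as do the available bounds on transients (Kozyakin et al., 2009). Approximation algorithms for the joint spectral radius (Protasov, 1996; Blondel and Nesterov, 2005; Parrilo and Jadbabaie, 2008) have a priori guarantees, but these concern the decay rate rather than the admissible size of the weights.

The aim of this paper is to obtain conditions whose conservatism in the weights is known in advance and can be made arbitrarily small. Theorem 3 embeds (1) in a sequence of sufficient conditions. The remaining results assume that some layer admits the slope zero, and they measure conservatism against δISS with time-varying biases. Theorem 7 shows that the sequence converges to the exact margin, uniformly over all networks with given $N$ and $p$. Theorem 8 gives a faster test for single-output models. With one hidden layer, it improves in polynomial time on the worst case of quadratic certificates by any prescribed constant factor, for large $N$. Section 4 supplies the lower bounds for these comparisons.

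### 1.1 Notation

The transpose of $v$ is $v'$, and $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces. For a sequence $\boldsymbol v$ we write $\|\boldsymbol v\|_\infty=\sup_{k\ge0}\|v_k\|$. The Kronecker product is $\otimes$, and $0^0=1$. The letter $c$ denotes constants that do not depend on time, trajectories or biases.

## 2. NNARX models

Let $y_k\in\mathbb R^p$ be the output and $u_k$ the input. The state $x_k$ stacks $y_k,\dots,y_{k-N+1}$ and $u_{k-1},\dots,u_{k-N}$. The model is

$$y_{k+1}=U_0f_M+b_0,\qquad f_i=\sigma_i(W_iu_k+U_if_{i-1}+b_i),\qquad f_0=x_k, \tag{2}$$

with $i=1,\dots,M$. The vector $b$ collects the biases. Each $\sigma_i$ is a scalar Lipschitz function, applied element-wise, with $\sigma_i(0)=0$. Its *slope interval* $[\underline\sigma_i,\overline\sigma_i]$ is the smallest closed interval containing its difference quotients.

Let $V$ consist of the columns of $U_1$ that multiply $y_k,\dots,y_{k-N+1}$, in this order. Let $\mathcal V$ be the finite set of $p\times pN$ matrices

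$$U_0D_MU_M\cdots D_2U_2D_1V, \tag{3}$$

where $D_i$ is diagonal with entries in $\{\underline\sigma_i,\overline\sigma_i\}$, and let $\mathcal J$ be its convex hull. Since (3) is affine in each diagonal entry, it belongs to $\mathcal J$ for all entries in the slope intervals.

Consider two trajectories, possibly with different, time-varying biases. Denote their differences by $\Delta$, and set $\eta_k=\Delta y_k$ and $\xi_k=[\eta_k',\dots,\eta_{k-N+1}']'$. Writing the increment of each activation as a difference quotient times the increment of its argument gives

$$\eta_{k+1}=J_k\xi_k+e_k,\qquad J_k\in\mathcal J,\qquad \|e_k\|\le c\Big(\max_{0\le j\le N}\|\Delta u_{k-j}\|+\|\Delta b_k\|\Big). \tag{4}$$

Let $A$ be the $pN\times pN$ matrix that shifts blocks down by one position, let $E=[I_p,0,\dots,0]'$, and put $A_J=A+EJ$. Then

$$\xi_{k+1}=A_{J_k}\xi_k+Ee_k,\qquad A^N=0,\qquad E'A=0. \tag{5}$$

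The $N$ block columns of any matrix $R$ with $pN$ columns are $RA^jE$, $j=0,\dots,N-1$.

## 3. Stability properties

**Definition 1 (ISS, δISS).** Model (2) is ISS if there are $\beta\in\mathcal{KL}$ and $\gamma_u,\gamma_b\in\mathcal K_\infty$ such that, for all constant biases and all trajectories,
$$\|x_k\|\le\beta(\|x_0\|,k)+\gamma_u(\|\boldsymbol u\|_\infty)+\gamma_b(\|b\|).$$
It is δISS if there are $\beta\in\mathcal{KL}$ and $\gamma_u\in\mathcal K_\infty$ such that all pairs of trajectories satisfy
$$\|\Delta x_k\|\le\beta(\|\Delta x_0\|,k)+\gamma_u(\|\Delta\boldsymbol u\|_\infty).$$

Neither (1) nor the LMIs above involve the biases, and they remain valid when the biases vary in time. We therefore measure conservatism as follows.

**Definition 2 (Robust δISS, margin).** Model (2) is *robustly δISS* if it is δISS when $(u_k,b_k)$ is regarded as its input. Its *margin* $\mu\le\infty$ is the supremum of the $\lambda\ge0$ for which the model with $U_0$ replaced by $\lambda U_0$ is robustly δISS.

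Robust δISS implies δISS. It also implies ISS, by comparison with the zero trajectory obtained for $x_0=0$, $u=0$, $b=0$.

### 3.1 A sequence of sufficient conditions

For an integer $\ell\ge0$, a number $t\in(0,1]$ and an invertible $T\in\mathbb R^{p\times p}$, define

$$\Gamma_\ell(t,T)=\sqrt N\sum_{d_1,\dots,d_\ell=0}^{N-1}(1-t)^{d_1+\dots+d_\ell}\max_{J_0,\dots,J_\ell\in\mathcal V}\Big\|\,TJ_0\Big[\prod_{i=1}^{\ell}A^{d_i}(tA+EJ_i)\Big](I_N\otimes T^{-1})\Big\|.$$

The product is ordered from left to right. By convexity in each $J_i$, the maximum is unchanged if $\mathcal V$ is replaced by $\mathcal J$. For $p=1$ the factor $T$ cancels.

**Theorem 3.** If, for some $\ell$, $t$ and $T$,

$$\Gamma_\ell(t,T)<1, \tag{6}$$

then model (2) is robustly δISS, with exponential decay and linear gain. In particular, it is ISS and δISS.

*Proof.* Split $A_{J_k}=(1-t)A+C_k$, with $C_k=tA+EJ_k$. Iterating the first term of this splitting in (5), and using $A^N=0$, gives

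$$\xi_k=\sum_{d=0}^{N-1}(1-t)^dA^d\big(C_{k-d-1}\xi_{k-d-1}+Ee_{k-d-1}\big),\qquad k\ge N.$$

Let $H=(\ell+1)N$ and $k\ge H$. Substituting this identity $\ell$ times into (4) yields

$$\eta_{k+1}=\sum_{d_1,\dots,d_\ell}(1-t)^{d_1+\dots+d_\ell}J_kA^{d_1}C_{k_1}\cdots A^{d_\ell}C_{k_\ell}\,\xi_{k_\ell}+\tilde e_k, \tag{7}$$

where $k_0=k$ and $k_i=k_{i-1}-d_i-1$. The term $\tilde e_k$ is a combination of $e_{k-\ell N},\dots,e_k$ with bounded coefficients. These indices are at least $N$, so $\|T\tilde e_k\|\le cw$, where $w=\|\Delta\boldsymbol u\|_\infty+\|\Delta\boldsymbol b\|_\infty$.

Put $z_k=\|T\eta_k\|$ and choose $\gamma\in(\Gamma_\ell,1)$. Since $\|(I_N\otimes T)\xi_{k_\ell}\|\le\sqrt N\max_{0\le j<H}z_{k-j}$, equation (7) implies
$$z_{k+1}\le\gamma\max_{0\le j<H}z_{k-j}+cw,\qquad k\ge H.$$
By induction, for all $k\ge0$,
$$z_k\le\gamma^{k/H-1}\max_{0\le j\le H}z_j+\frac{cw}{1-\gamma}.$$
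By (4), the last maximum is at most $c(\|\Delta x_0\|+w)$. The vector $\Delta x_k$ consists of $N$ output increments and $N$ input increments, so $\|\Delta x_k\|\le c\gamma^{k/H}\|\Delta x_0\|+cw$. ∎

At level zero, $\Gamma_0(t,I)=\sqrt N\max_{J\in\mathcal V}\|J\|$ is at most the left-hand side of (1). Hence Theorem 3 contains both stability theorems of Bonassi et al. (2021) for model (2). The choice $t=1$ is the classical test on long products. For $t<1$, the condition spans up to $(\ell+1)N$ time steps while maximizing over only $\ell+1$ matrices.

### 3.2 Necessity and uniform convergence

**Assumption 4.** The slope interval of at least one layer contains zero.

This holds for ReLU and for every bounded activation. It implies $0\in\mathcal J$, so the nilpotent matrix $A$ is itself an admissible transition.

For $\lambda\ge0$, consider the joint spectral radius (Rota and Strang, 1960)
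$$\rho(\lambda)=\lim_{n\to\infty}\ \max_{K_1,\dots,K_n\in\lambda\mathcal J}\|A_{K_n}\cdots A_{K_1}\|^{1/n}.$$
The maxima are attained on the finite set $\lambda\mathcal V$. We use the following consequence of the theorem of Berger and Wang (1992): if a finite set of matrices has joint spectral radius greater than one, then some product of its elements has spectral radius greater than one.

**Lemma 5.** Under Assumption 4:

(i) $\rho(t\lambda)^N\le\big(1-(1-t)^N\big)\rho(\lambda)^N$ for all $t\in[0,1]$;

(ii) $\rho(\lambda)<1$ if and only if $\lambda<\mu$.

*Proof.* (i) For $K\in\lambda\mathcal J$ we have $A_{tK}=(1-t)A+tA_K$. A product of $N$ such matrices is thus a convex combination of products of $N$ matrices admissible for $\lambda$. The term $A^N$ has weight $(1-t)^N$ and vanishes. Apply this to each group of $N$ consecutive factors of a long product, and take the limit.

(ii) If $\rho(\lambda)<1$, then $\Gamma_\ell(1,I)\to0$ for the model scaled by $\lambda$. So (6) holds for some $\ell$, and by continuity it also holds for a slightly larger scaling. Theorem 3 gives $\lambda<\mu$.

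Conversely, let $\lambda<\mu$ and choose $\lambda_1>\lambda$ for which the scaled model is robustly δISS. By (i), it suffices to show that $\rho(\lambda_1)\le1$.

Suppose not. Then a product of $n$ matrices $A_K$, with $K\in\lambda_1\mathcal V$, has spectral radius greater than one. Each $\sigma_i$ is absolutely continuous, so both endpoints of its slope interval are limits of values of its derivative. We can therefore choose $n$-periodic pre-activations $v_{i,k}$, with entries at points of differentiability, such that the product formed with their slopes still has spectral radius greater than one. Set $u=0$ and
$$b_{1,k}=v_{1,k},\qquad b_{i,k}=v_{i,k}-U_i\sigma_{i-1}(v_{i-1,k})\quad(i\ge2),\qquad b_{0,k}=-\lambda_1U_0\sigma_M(v_{M,k}).$$
Then $x_k=0$ is a trajectory with these pre-activations. The $n$-step map of the output window is differentiable at zero, and its derivative is the product just constructed. By Lyapunov's first method the zero trajectory is unstable, which contradicts robust δISS. ∎

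The next lemma is the source of uniformity. It bounds every impulse response of (5) by a universal constant.

**Lemma 6.** Let Assumption 4 hold, let $\lambda<\mu$, and let
$$\mathcal Y=\{E'A_{K_n}\cdots A_{K_1}E:\ n\ge1,\ K_i\in\lambda\mathcal J\}.$$
There is a norm on $\mathbb R^p$ in which every $Y\in\mathcal Y$ has induced norm at most $2$. Consequently, there is an invertible $T$ such that $\|TYT^{-1}\|\le2\sqrt p$ for all $Y\in\mathcal Y$.

*Proof.* By Lemma 5(ii), all admissible products have norm at most some $c\ge1$. Given $\Pi=A_{K_n}\cdots A_{K_1}$, let $\tilde\Pi$ be the product with its leftmost factor replaced by $A$. It is admissible, and $E'A=0$ gives $EE'\Pi=\Pi-\tilde\Pi$. Hence, for $Y_i=E'\Pi_iE$,
$$Y_r\cdots Y_1=E'(\Pi_r-\tilde\Pi_r)\cdots(\Pi_1-\tilde\Pi_1)E.$$
Expanding gives $2^r$ admissible products, so $\|Y_r\cdots Y_1\|\le2^rc$. Therefore
$$|v|_*=\sup\{2^{-r}\|Y_r\cdots Y_1v\|:\ r\ge0,\ Y_i\in\mathcal Y\}$$
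is a norm, and $|Yv|_*\le2|v|_*$. By the ellipsoid theorem of John (1948), there is an invertible $T$ with $\|Tv\|\le|v|_*\le\sqrt p\,\|Tv\|$ for all $v$. This gives the second claim. ∎

For $p=1$ the lemma says that $|Y|\le2$. Stable linear autoregressions obey no such bound, even with two lags.

**Theorem 7.** Under Assumption 4, $\mu>1$ if and only if (6) holds for some $\ell$, $t$ and $T$. Moreover, if $t\in(0,1)$ and $\mu>1/t$, there is a $T$ such that, for all $\ell\ge0$,

$$\Gamma_\ell(t,T)\le2\sqrt p\,Nt\,\big(1-(1-t)^N\big)^\ell. \tag{8}$$

In particular, let $\ell\ge\max\{2,\ln^2p\}$ and $t_\ell=1-\ell^{-1/(2N)}$. Then every model with $\mu>1/t_\ell$ satisfies $\Gamma_\ell(t_\ell,T)<1$ for some $T$.

*Proof.* Take $T$ from Lemma 6 with $\lambda=1/t$. With $K_i=J_i/t$,
$$J_0\prod_{i=1}^\ell A^{d_i}(tA+EJ_i)=t^{\ell+1}R,\qquad R=E'A_{K_0}\prod_{i=1}^\ell A^{d_i}A_{K_i}.$$
Since $A$ is admissible, each block column $RA^jE$ belongs to $\mathcal Y$. Hence $\|TR(I_N\otimes T^{-1})\|\le2\sqrt{pN}$. Summing over $d_1,\dots,d_\ell$, and using $t\sum_{d=0}^{N-1}(1-t)^d=1-(1-t)^N$, proves (8).

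For $t=t_\ell$ we have $(1-t)^N=\ell^{-1/2}$ and $2Nt\le\ln\ell$. Thus $\Gamma_\ell\le\sqrt p\,(\ln\ell)\,e^{-\sqrt\ell}$. This is less than one, because $\sqrt p\le e^{\sqrt\ell/2}$ and $\ln\ell<\sqrt\ell<e^{\sqrt\ell/2}$.

Since $t_\ell\to1$, every model with $\mu>1$ satisfies (6) at some level. Conversely, (6) persists when $U_0$ is scaled up slightly, so it implies $\mu>1$. ∎

Scaling $U_0$ by $\lambda$ divides the margin by $\lambda$. Level $\ell$ therefore certifies every scaling $\lambda<t_\ell\,\mu$.

### 3.3 A faster test for single-output models

Let $p=1$ and $h(\xi)=\max_{J\in\mathcal J}J\xi$. With one hidden layer of $\nu$ neurons, $h$ can be evaluated in $O(\nu N)$ operations, since
$$h(\xi)=\sum_{r=1}^\nu\max\big\{\underline\sigma_1(U_0)_r(V\xi)_r,\ \overline\sigma_1(U_0)_r(V\xi)_r\big\}.$$

Fix $t\in(0,1)$ and positive integers $Q,s$ such that

$$\frac1Q+2\binom{N-1}{s}t^s<(1-t)^N. \tag{9}$$

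Let $\mathcal R\subset\mathbb Z^N$ be the smallest set that contains $QE$ and is closed under the following rules.

- If $\xi\in\mathcal R$, then $A\xi\in\mathcal R$.
- If $\xi\in\mathcal R$ and $A\xi$ has fewer than $s$ nonzero entries, then $A\xi+aE\in\mathcal R$ for every integer $a\in[-h(-\xi)/t,\ h(\xi)/t]$.

The test is

$$\max\{h(\xi),h(-\xi)\}\le2Qt\qquad\text{for all }\xi\in\mathcal R. \tag{10}$$

**Theorem 8.** Let $p=1$, and let Assumption 4 and (9) hold.

(i) If (10) holds, then $\mu>1$, and the model is ISS and robustly δISS.

(ii) If $\mu>1/t$, then (10) holds.

(iii) Condition (10) can be decided by visiting at most $\min\{(4QN+1)^s,(4Q+1)^N\}$ vectors.

*Proof.* (i) We compare an arbitrary impulse response with the mean of a random path in $\mathcal R$.

*Step 1: the random path.* Fix $J_0,J_1,\ldots\in\mathcal J$. Let $\chi_0,\chi_1,\dots$ be independent, each equal to $1$ with probability $t$ and to $0$ otherwise. Put $K_n=\chi_nJ_n/t$, and define
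$$\zeta_0=QE,\qquad\zeta_{n+1}=A\zeta_n+a_nE.$$
Here $a_n$ is $K_n\zeta_n$ rounded towards zero if $A\zeta_n$ has fewer than $s$ nonzero entries, and $a_n=0$ otherwise. The interval in the second rule contains both $0$ and $K_n\zeta_n$, so $\zeta_n\in\mathcal R$ for all $n$.

Let $r_n=K_n\zeta_n-a_n$, so that $A_{K_n}\zeta_n=\zeta_{n+1}+r_nE$. As $\chi_n$ is independent of $\zeta_n$, taking expectations gives
$$A_{J_n}\mathbb E[\zeta_n]=\mathbb E[\zeta_{n+1}]+\mathbb E[r_n]E.$$
With $\Phi(n,i)=A_{J_{n-1}}\cdots A_{J_i}$ and $\Phi(i,i)=I$, it follows that

$$Q\,\Phi(n,0)E=\mathbb E[\zeta_n]+\sum_{i=0}^{n-1}\mathbb E[r_i]\,\Phi(n,i+1)E. \tag{11}$$

*Step 2: the total error.* Define $w_0=E$ and $w_{n+1}=Aw_n+\chi_nE$. This is an irreducible Markov chain on $\{0,1\}^N$, whose stationary law $\varpi$ has independent Bernoulli$(t)$ entries. Let $\tau$ be its first visit to $0$. The support of $\zeta_n$ lies in that of $w_n$. Hence $\zeta_\tau=0$, and $\zeta_n$ and $r_n$ vanish for $n\ge\tau$.

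For a finite irreducible chain, the expected number of visits to $w$ between two consecutive visits to $0$ is $\varpi(w)/\varpi(0)$ (Norris, 1997, Section 1.7). From $0$, our chain moves to $E$ with probability $t$ and otherwise stays at $0$. Starting from $E$, the expected number of visits to $w\ne0$ before $\tau$ is therefore
$$\frac{\varpi(w)}{t(1-t)^N}.$$

If $Aw_n$ has fewer than $s$ ones, then $|r_n|\le\chi_n$. In all cases $|r_n|\le2Q\chi_n$, by (10). Under $\varpi$, the probability that $Aw$ has at least $s$ ones is at most $\binom{N-1}{s}t^s$. Since $\chi_n$ is independent of $w_0,\dots,w_n$,
$$\sum_{n\ge0}\mathbb E|r_n|\le(1-t)^{-N}\Big(1+2Q\binom{N-1}{s}t^s\Big)=:\theta Q,$$
and $\theta<1$ by (9). Also $\sum_n\mathbb E\|\zeta_n\|\le c_0Q$, where $c_0=2\sqrt N\,\mathbb E[\tau]<\infty$.

*Step 3: decay.* Let $S_L$ be the maximum of $\sum_{n=0}^L\|\Phi(n,0)E\|$ over all sequences in $\mathcal J$. Summing (11) gives $S_L\le c_0+\theta S_L$, so $S_L\le c_0/(1-\theta)$ for all $L$.

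The columns $\Phi(n,0)A^jE$ are the impulse responses of the sequence with $j$ zeros prepended. Hence $\sum_n\|\Phi(n,0)\|\le c_1:=Nc_0/(1-\theta)$ for every sequence, and
$$(n+1)\|\Phi(n,0)\|\le\sum_{i=0}^n\|\Phi(n,i)\|\,\|\Phi(i,0)\|\le c_1^2.$$
All products of a fixed, sufficiently large length thus have norm at most $1/2$, so $\rho(1)<1$. Lemma 5 and Theorems 7 and 3 complete the argument.

(ii) By convexity of $\mathcal J$, every step in the definition of $\mathcal R$ has the form $\xi\mapsto A_K\xi$ with $K\in\mathcal J/t$. For $\xi\in\mathcal R$ and $J\in\mathcal J$, the number $J\xi/(Qt)$ therefore belongs to the set $\mathcal Y$ of Lemma 6 with $\lambda=1/t$. Its modulus is at most $2$.

(iii) Explore $\mathcal R$ from $QE$, checking (10) before generating successors and stopping at the first violation. Every generated vector has at most $s$ nonzero entries, all integers of modulus at most $2Q$. There are $\sum_{i\le s}\binom Ni(4Q)^i$ such vectors, which is at most the stated bound. ∎

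**Corollary 9.** Consider single-output models with one hidden layer of $\nu$ neurons, under Assumption 4.

(a) For each integer $1\le\kappa\le N/2$, there is a sufficient test for ISS and δISS that accepts every model with $\mu>N/\kappa$ and uses $\nu\,2^{O(\kappa^2)}N^{O(\kappa)}$ arithmetic operations.

(b) For each $\varepsilon\in(0,1)$, there is such a test that accepts every model with $\mu>1+\varepsilon$ and uses $\nu\,(2/\varepsilon)^{O(N^2)}$ operations.

*Proof.* For (a), take $t=\kappa/N$, $s=5\kappa$ and $Q=2\cdot4^\kappa$. Then $(1-t)^N\ge4^{-\kappa}$ and $\binom{N-1}{s}t^s\le(e/5)^{5\kappa}<20^{-\kappa}$, so (9) holds. For (b), take $t=1/(1+\varepsilon)$, $s=N$ and $Q=\lfloor(1+1/\varepsilon)^N\rfloor+1$. The binomial coefficient in (9) then vanishes. In both cases Theorem 8 applies. ∎

### 3.4 Summary

Under Assumption 4, condition (6) eventually accepts every model with $\mu>1$, while no model with $\mu<1$ is robustly δISS. The boundary case $\mu=1$ is not decided. A model that is not robustly δISS may still be δISS for its particular constant biases.

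Call a matrix $P\succ0$ a *quadratic certificate* if $A_J'PA_J\prec P$ for all $J\in\mathcal J$. Its existence gives $\rho(1)<1$, so every model with such a certificate is accepted at some level. Low levels, however, may reject models that an LMI accepts, and high levels are expensive.

For fixed $N$, a result similar to Corollary 9(b) could also be obtained by combining Lemma 5(i) with the joint spectral radius algorithms cited in the introduction. The polynomial dependence on $N$ in part (a) comes from the sparsity of the vectors in $\mathcal R$.

## 4. Results on a one-neuron model

We compare the conditions analytically on

$$y_{k+1}=g\tanh(u_k-y_k-\dots-y_{k-N+1}),\qquad g>0,\quad N\ge2, \tag{12}$$

for which $\mathcal J=\{-\delta[1,\dots,1]:0\le\delta\le g\}$. Condition (1) reads $g<1/N$.

**Proposition 10.** For model (12):

(i) $\mu=1/g$;

(ii) no quadratic certificate exists if $g\ge3\pi/(2N)$;

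(iii) $\Gamma_\ell(t,T)\ge1$ for all $t$ and $T$ if $1-(24(\ell+1))^{-3/N}\le g<1$.

*Proof.* (i) Take $g=1$. We use the differencing device from the proof of the Eneström–Kakeya theorem. With $\eta_k=v_k-v_{k-1}$ and $v_{-N}=0$, the unforced equation (4) becomes
$$v_{k+1}=(1-\delta_k)v_k+\delta_kv_{k-N}.$$
This is a convex combination, so $\rho(1)\le1$. For $\delta=1$ we have $|\det A_J|=1$, so $\rho(1)=1$. Lemma 5 gives $\mu=1$, and scaling gives the general case.

(ii) We repeat the classical argument for the necessity of the circle criterion. Let $\omega=3\pi/(2N+1)$, $z=e^{-\mathrm i\omega}$ and $G=-\sum_{j=1}^Nz^j$. Then

$$\operatorname{Re}G=\frac12+\frac1{2\sin(\omega/2)}>\frac{2N}{3\pi}. \tag{13}$$

Suppose that $g\operatorname{Re}G\ge1$ and that $P$ is a quadratic certificate. Put
$$\xi(\varphi)=\operatorname{Re}\big(e^{\mathrm i\varphi}[z,\dots,z^N]'\big),\qquad\psi(\varphi)=\cos\varphi\,\big(g\operatorname{Re}(e^{\mathrm i\varphi}G)-\cos\varphi\big).$$
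If $\psi(\varphi)\ge0$, some $J\in\mathcal J$ satisfies $J\xi(\varphi)=\cos\varphi$, and hence $A_J\xi(\varphi)=\xi(\varphi+\omega)$.

The function $\psi$ is the constant $(g\operatorname{Re}G-1)/2\ge0$ plus a sinusoid in $2\varphi$. It is therefore nonnegative at some pair $\varphi_0$, $\varphi_0+\pi/2$. It follows that
$$F(\varphi)=\xi(\varphi)'P\xi(\varphi)+\xi(\varphi+\pi/2)'P\xi(\varphi+\pi/2)$$
satisfies $F(\varphi_0+\omega)<F(\varphi_0)$. But $F$ is constant, a contradiction.

(iii) Let $a=\lceil N/3\rceil$, $\Lambda=N+1-a$ and $q=1-(1-g)^a$. Define a two-sided sequence of bursts by
$$\eta_{i\Lambda+j}=g(-q)^i(1-g)^j,\qquad i\in\mathbb Z,\quad0\le j<a,$$
with $\eta_k=0$ elsewhere.

We have $\Lambda+a-1=N$ and $2\Lambda\ge N+a$. So the nonzero samples among the $N$ preceding time $i\Lambda+j$ are exactly burst $i-1$ and the first $j$ samples of burst $i$. Their sum is
$$(-q)^{i-1}q+(-q)^i\big(1-(1-g)^j\big)=-(-q)^i(1-g)^j.$$
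Hence $\eta$ solves the unforced equation (4), with $\delta=g$ during bursts and $\delta=0$ otherwise.

Apply (7) with $k=-1$, which is allowed for a two-sided solution. Each window $\xi_{k_\ell}$ has at most $2a-1\le5N/6$ nonzero entries. These occur no earlier than time $-(\ell+1)N\ge-2(\ell+1)\Lambda$, so their moduli are at most $gq^{-2(\ell+1)}$. Thus
$$g=\eta_0\le\Gamma_\ell\sqrt{5/6}\;g\,q^{-2(\ell+1)}.$$
By hypothesis $(1-g)^a\le1/(24(\ell+1))$, and Bernoulli's inequality gives
$$\Gamma_\ell^2\ge\tfrac65\big(1-4(\ell+1)(1-g)^a\big)\ge1.\qquad∎$$

Part (iii) shows that the fraction $1-\ell^{-1/(2N)}$ in Theorem 7 is optimal for condition (6), up to the constant in the exponent.

By part (ii), quadratic certificates can miss a model with margin $2N/(3\pi)>0.21N$. Corollary 9(a) has a strictly better worst-case guarantee when $5\le\kappa\le N/2$.

For $N=4$, the horizon used in the experiment of Bonassi et al. (2021), condition (1) requires $g<1/4$. Equation (13) gives $\operatorname{Re}G=3/2$, so a quadratic certificate requires $g<2/3$. Conditions (6) and (10), with suitable parameters, accept every $g<1$.

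## 5. Conclusion

The norm condition for NNARX stability has been extended to a sequence of weight inequalities that ensure ISS and δISS. When some activation admits the slope zero, these inequalities approach the exact margin for δISS under time-varying biases, at a rate independent of weights, width and depth. For single-output models with one hidden layer, the same ideas give polynomial-time tests with a smaller worst-case loss than quadratic certificates. The degrees of these polynomials are large. Reducing them, and extending the fast test to several outputs, remain open.
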